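\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\setlist[enumerate]{label=$(\roman*)$}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\eps}{\varepsilon}
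\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Tr}{Tr}

\title{The limits of 2BSDE operator learning:\\ uniformly elliptic equations with non-integrable Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two natural extensions of the $W^{2,p}$ neural operator guarantee of Furuya, Kratsios, Possama\"i, and Raoni\'c for second-order backward stochastic differential equations (2BSDEs) are impossible. Our first result is a smooth, uniformly elliptic equation $F(\nabla^2u)=0$ on the unit ball of $\R^{24}$, with polynomial boundary data, whose viscosity solution is not in $W^{2,1}$. Its singular set can have Hausdorff dimension arbitrarily close to that of the ambient space, and along Brownian motion the solution is not a semimartingale. In large dimension, even $W^{1+\eps,1}$ regularity fails. Our second result concerns bounded perturbations of the Laplacian, for which the $W^{2,p}$ theory does apply. Here the solution operator can be unbounded in $W^{2+\eps,1}$ on a segment of polynomial data, and the drift of the process $Z$ cannot be approximated by a neural operator of any size.
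\end{abstract}

\section{Introduction}

Let $\Dc$ be the open unit ball of $\R^d$, and let $W$ be a $d$-dimensional Brownian motion in a filtration satisfying the usual conditions. For $x\in\Dc$, put
\[
X_t\coloneqq x+\sqrt2\,W_t,\qquad \tau\coloneqq\inf\{t\ge0:X_t\notin\Dc\}.
\]
A function $F$ of a symmetric matrix generates a family of 2BSDEs, indexed by a source $f_0$ and a terminal condition $g$:
\begin{equation}\label{eq:2bsde}\tag{2BSDE}
\begin{aligned}
Y_t&=g(X_\tau)+\int_t^\tau\big(F(\Upsilon_s)+f_0(X_s)-\Tr\Upsilon_s\big)\dd s-\int_t^\tau Z_s\cdot\dd X_s,\\
Z_t&=Z_0+\int_0^tA_s\,\dd s+\int_0^t\Upsilon_s\,\dd X_s,\qquad t\in[0,\tau).
\end{aligned}
\end{equation}
The associated Dirichlet problem is
\begin{equation}\label{eq:pde}
F(\nabla^2u)=-f_0\ \text{in }\Dc,\qquad u=g\ \text{on }\partial\Dc.
\end{equation}
When $u$ is of class $C^3$, It\^o's formula shows that \eqref{eq:2bsde} is solved by
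\begin{equation}\label{eq:fk}
(Y,Z,\Upsilon,A)=\big(u,\nabla u,\nabla^2u,\Delta\nabla u\big)(X).
\end{equation}

\medskip
Furuya, Kratsios, Possama\"i, and Raoni\'c \cite{FKPR} propose to approximate the map $(f_0,g)\longmapsto u$ by a neural operator, and to pass its output through \eqref{eq:fk}. Their guarantee for fully non-linear generators \cite[Theorem 3.7]{FKPR} is stated in $W^{2,p}(\Dc)$. It assumes a structure condition of Krylov \cite{Kry}, which asks, roughly, that the generator be convex for large Hessians. Two improvements suggest themselves. One could try to drop the structure condition, perhaps at the price of lowering $p$ to $2$ or to $1$. One could also keep it and ask for a stronger norm, since the last component of \eqref{eq:fk} involves three derivatives. We show that neither is possible.

\medskip
Our first main result, Theorem \ref{thm:one}, gives a smooth uniformly elliptic $F$ and a cubic polynomial $g$ for which the solution of \eqref{eq:pde}, with $f_0=0$, satisfies
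\[
u\notin W^{2,1}(\Dc).
\]
Moreover, $u(X)$ is not a semimartingale. Hence no solution of \eqref{eq:2bsde} has $Y=u(X)$, whatever integrability one asks of $(Z,\Upsilon,A)$.

\medskip
Our second main result, Theorem \ref{thm:two}, stays within the class considered in \cite{FKPR}. For each $\eps>0$, it gives a uniformly elliptic $F$ with $|F-\Tr|\le\eps$ for which the solutions with data $(0,tg)$, $t\in[0,1]$, are unbounded in $W^{2+\eps,1}(\Dc)$. The corresponding processes $A$ are unbounded too. For the same generator and a small Lipschitz source, $\nabla u(X)$ is not a semimartingale.

\medskip
In both results the generator depends on the Hessian alone, so the irregularity does not come from rough coefficients.

\subsection{Related literature}

The system \eqref{eq:2bsde} is the exit-time version of the one introduced by Cheridito, Soner, Touzi, and Victoir \cite{CSTV}. Soner, Touzi, and Zhang \cite{STZ} point out that existence was left open there, except when the PDE has a sufficiently smooth solution. Our examples show that the representation \eqref{eq:fk} does not extend to viscosity solutions, even under uniform ellipticity.

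\medskip
On the analytic side, solutions of a uniformly elliptic equation $F(\nabla^2u)=0$ are locally $C^{1,\alpha}$, and are $C^{2,\alpha}$ when $F$ is convex; see Caffarelli and Cabr\'e \cite{CC}. Without convexity, the estimate of Lin \cite{Lin} gives integrability of a small positive power of the Hessian. Armstrong, Silvestre, and Smart \cite{ASS} obtained a similar estimate for third derivatives. They deduced that, if $\nabla F$ is uniformly continuous, then $u$ is $C^{2,\alpha}$ outside a closed set of dimension at most $d-\eps_0$, where $\eps_0>0$ depends only on $d$ and on the ellipticity constants. The examples of \cite{ASS} and of Mooney \cite{Moo} show that Lin's exponent can be small, but they concern Pucci's inequalities rather than solutions of an equation $F(\nabla^2u)=0$.

\medskip
The closest earlier results are the non-classical solutions of Nadirashvili and Vl\u{a}du\c{t} \cite{NV07,NV13} and of Nadirashvili, Tkachev, and Vl\u{a}du\c{t} \cite{NTV}. These are homogeneous of degree in $(1,2]$, in dimension at least five, and smooth away from the origin. They therefore belong to $W^{3,2}_{\rm loc}$. After adding dummy variables, their singular sets have codimension at least five, so Brownian motion does not hit them. For convex $F$, Fern\'andez-Real \cite{FR} recently found homogeneous solutions whose Hessian is not Lipschitz continuous. To our knowledge, it was not known whether solutions must belong to $W^{2,1}_{\rm loc}$, or even to $W^{3,1}_{\rm loc}$, nor whether the codimension in \cite{ASS} can be small. Theorem \ref{thm:one} answers these questions.

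\medskip
We borrow from \cite{NV07} the device of building $u$ first and recovering $F$ from the set of its Hessians. Inserting rescaled perturbations on a decreasing sequence of sets is an idea from convex integration; see M\"uller and \v{S}ver\'ak \cite{MS} and Astala, Faraco, and Sz\'ekelyhidi \cite{AFS}. The difficulty here is that the Hessians at \emph{every pair} of points must be compatible, however far apart the points are in space and in scale.

\section{Preliminaries}

\subsection{Notation}

We write $B_t$ for the open ball of radius $t$ centred at $0$, $\Sym_d$ for the symmetric $d\times d$ matrices, and $\Sym_d^0$ for those with zero diagonal. On matrices, $|\cdot|$ is the operator norm, while orthogonality and gradients refer to the Frobenius product. For a set, $|\cdot|$ is Lebesgue measure. A polynomial is \emph{multilinear} if it is affine in each variable separately. Its Hessian then takes values in $\Sym_d^0$. For an integer $k\ge0$ and $\alpha\in(0,1)$, the norm of $W^{k+\alpha,1}(\Dc)$ is
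\[
\|u\|_{W^{k,1}(\Dc)}+\int_\Dc\int_\Dc\frac{|\nabla^ku(y)-\nabla^ku(y')|}{|y-y'|^{d+\alpha}}\,\dd y\,\dd y'.
\]

A map $F:\Sym_d\longrightarrow\R$ is \emph{uniformly elliptic} if, for some $\Lambda\ge1$,
\[
\Lambda^{-1}\Tr N\le F(M+N)-F(M)\le\Lambda\Tr N,\qquad M\in\Sym_d,\ N\ge0.
\]
Equivalently, $F$ is Lipschitz continuous and $\Lambda^{-1}\mathrm I_d\le\nabla F\le\Lambda\mathrm I_d$ almost everywhere. Solutions of \eqref{eq:pde} are continuous viscosity solutions. They are unique, and stable under uniform limits \cite{CC,CIL}.

\medskip
To measure how indefinite a symmetric matrix is, we use
\[
h(M)\coloneqq\min\{\lambda_{\max}(M),-\lambda_{\min}(M)\}.
\]
The function $h$ is even and $1$-Lipschitz, and $h(M)\le|M|$. Furthermore
\begin{equation}\label{eq:h}
h(M)\ge h(M')\ \text{for every principal submatrix }M'\text{ of }M,\qquad h(M)\ge|M|/d\ \text{ if }\Tr M=0.
\end{equation}

\begin{definition}[Hyperbolic sets]
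A non-empty set $\Mc\subset\Sym_d$ is \emph{hyperbolic} if there is $c>0$ such that $h(M-M')\ge c|M-M'|$ for all $M,M'\in\Mc$.
\end{definition}

\subsection{Neural operators}

Our lower bounds use a single property of the architecture.

\begin{definition}[Regular models]
A \emph{regular model} is a map $\widehat\Gamma:W^{3,\infty}(\Dc)^2\longrightarrow W^{3,\infty}(\Dc)$ which sends bounded sets to bounded sets. Its stochastic output $(\widehat Y,\widehat Z,\widehat\Upsilon,\widehat A)$ for the data $(f_0,g)$ is given by \eqref{eq:fk}, with $\widehat\Gamma(f_0,g)$ in place of $u$.
\end{definition}

By the chain rule, a neural operator whose activations, kernels, biases and decoding functions are locally $C^{2,1}$ is a regular model, whatever its size and weights. This covers the operators of \cite[Definition 2.4]{FKPR} with such activations. Their stochastic outputs are the models of \cite[Definition 2.5]{FKPR}.

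\section{Main results}

\begin{setting}\label{set}
Fix integers $b\ge3$ and $n\ge2b+2$, and let $d\coloneqq bn$. Fix $\eps\in(0,1/2)$, and put $s\coloneqq\frac b{b-1}+\eps\in(1,2)$.
\end{setting}

The smallest case is $b=3$, $n=8$, $d=24$.

\subsection{General uniformly elliptic generators}

\begin{theorem}[A solution with non-integrable Hessian]\label{thm:one}
In Setting \ref{set}, there are a uniformly elliptic $F\in C^\infty(\Sym_d)$, whose derivatives of each positive order are bounded, and a cubic polynomial $g$, such that the solution $u$ of \eqref{eq:pde} with $f_0=0$ has the following properties.
\begin{enumerate}
\item $u\notin W^{s,1}(\Dc)$. In particular, $\nabla u$ is not of bounded variation, and $u\notin W^{2,1}(\Dc)$.
\item There is a compact null set $\Cc\subset\Dc$, of Hausdorff dimension greater than $d-\eps$, such that $u$ is smooth outside $\Cc$ and is not $C^{1,1}$ near any point of $\Cc$. Moreover, $\int_{\Dc\setminus\Cc}|\nabla^2u|^\eps=\infty$.
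\item For every starting point $x\in\Dc$ and every $T>0$, the process $(u(X_{t\wedge\tau}))_{t\in[0,T]}$ is not a semimartingale, and
\[
\P\bigg[\int_0^{\tau\wedge T}\mathbf 1_{\{X_t\notin\Cc\}}|\Delta u(X_t)|\,\dd t=\infty\bigg]>0.
\]
\end{enumerate}
\end{theorem}

Taking $b$ large brings $s$ arbitrarily close to $1$. Since solutions are always locally $C^1$, one is the largest order of Sobolev regularity shared by all uniformly elliptic equations in all dimensions. Part $(ii)$ shows that the codimension in the partial regularity theorem of \cite{ASS} has no positive lower bound independent of the ellipticity constants. By that same theorem, our constant $\Lambda$ must tend to infinity as $\eps\to0$. Adding dummy variables, and their Laplacian to $F$, gives local solutions outside $W^{2,1}_{\rm loc}$ in every dimension $d\ge24$.

\subsection{Bounded perturbations of the Laplacian}

The trace plus a bounded function is the simplest instance of the structure required in \cite[Assumption 3.4]{FKPR}. For such generators $\Delta u+f_0$ is bounded, so two derivatives are available. The next result shows that no fixed gain beyond them holds throughout this class.

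\begin{theorem}[No gain beyond two derivatives]\label{thm:two}
In Setting \ref{set}, there are a uniformly elliptic $F$ with $F(0)=0$ and $|F-\Tr|\le\eps$, a cubic polynomial $g$, and a sequence $t_N\downarrow0$ in $(0,1)$, with the following properties.
\begin{enumerate}
\item The solution $v_N$ of \eqref{eq:pde} with data $(0,t_Ng)$ belongs to $C^\infty(\overline\Dc)$ and, for some $c>0$,
\[
\sup_N\|\nabla^2v_N\|_{L^\infty(\Dc)}<\infty,\qquad\|\nabla^2v_N\|_{L^1(\Dc)}\ge c\,t_N^\eps,\qquad\|v_N\|_{W^{2+\eps,1}(\Dc)}\longrightarrow\infty.
\]
\item Let $A^N\coloneqq\Delta\nabla v_N(X)$. For every $x\in\Dc$ and $T>0$, the random variables $\int_0^{\tau\wedge T}|A^N_t|\,\dd t$ are not bounded in probability.
\item There is a source with $\|f_0\|_{W^{1,\infty}(\Dc)}\le\eps$ for which the solution $v$ with data $(f_0,0)$ is $C^{1,1}$, but $(\nabla v(X_{t\wedge\tau}))_{t\in[0,T]}$ is not a semimartingale, for any $x\in\Dc$ and $T>0$.
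\end{enumerate}
\end{theorem}

The second estimate in $(i)$ also shows that the Lipschitz dependence on the data stated in \cite[Appendix A.4]{FKPR} fails for this generator. It does not contradict continuous dependence.

\subsection{Consequences for neural operators}

The triangle inequality now gives the following lower bounds.

\begin{corollary}
Let $\widehat\Gamma$ be any regular model, and let $x\in\Dc$ and $T>0$.
\begin{enumerate}
\item For the generator and data of Theorem \ref{thm:one}, $u-\widehat\Gamma(0,g)\notin W^{s,1}(\Dc)$, and $\int_0^{\tau\wedge T}|\nabla^2u(X_t)-\widehat\Upsilon_t|\,\dd t=\infty$ with positive probability.
\item For the generator of Theorem \ref{thm:two}, let $\widehat A^N$ be the last component of the stochastic output for the data $(0,t_Ng)$. Then
\[
\sup_N\big\|v_N-\widehat\Gamma(0,t_Ng)\big\|_{W^{2+\eps,1}(\Dc)}=\infty,\qquad\sup_N\E\bigg[\int_0^{\tau\wedge T}\big|A^N_t-\widehat A^N_t\big|\,\dd t\bigg]=\infty.
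\]
\end{enumerate}
\end{corollary}

Thus, on the compact family $\{(0,tg):t\in[0,1]\}$, no regular model approximates all four components of \eqref{eq:fk}, to any finite accuracy.

\medskip
Both theorems come from one construction. We split $\R^d$ into $b$ blocks of size $n$. As $n^2/2$ exceeds $d$, there is a cubic polynomial for which one diagonal block of the Hessian is traceless and determines the position. This block alone makes Hessian differences indefinite. We may therefore add many bumps which are very thin in the other blocks, and which create large second derivatives there. Near its centre, each bump is again such a polynomial, now for the next block. After $b$ steps the rescaling is isotropic, so the ellipticity constants do not deteriorate. Meanwhile the Hessian has grown by an arbitrarily large factor on a fixed fraction of the volume.

\medskip
We do not obtain examples in dimension less than $24$. We also leave open whether Theorem \ref{thm:two} has an analogue for convex generators.

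\appendix

\section{Proof of PDE results}\label{app:pde}

We write $z=(z^1,\dots,z^b)\in(\R^n)^b$ for the blocks of $z\in\R^d$, and $z_1,\dots,z_d$ for its coordinates. For $M\in\Sym_d$, we let $[M]$ be its upper left $n\times n$ block. In any dimension, $\chi$ is a smooth $[0,1]$-valued function, equal to $1$ on $\overline B_1$ and compactly supported in $B_2$.

\subsection{The basic bump}

\begin{lemma}\label{lem:bump}
Let $q(z)\coloneqq z_1z_4$. There are $R>3$, $\kappa>0$, a multilinear cubic form $P$, and $\Phi\in C_c^\infty(B_R)$ such that
\begin{enumerate}
\item $\Phi=q+P$ on $\overline B_3$;
\item the linear map $z\longmapsto[\nabla^2P(z)]$ is injective on $\R^d$;
\item $h\big([\nabla^2\Phi(z)-\nabla^2\Phi(\zeta)]\big)\ge\kappa$ whenever $|z|\le1$ and $|\zeta|\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the cubic.} Regard $\{1,\dots,n\}$ as a cycle. Since $n\ge2b+2$, we have $\binom n2-n-1\ge d-n$. We can thus assign to the indices $l\in\{n+1,\dots,d\}$ distinct pairs $\{\alpha_l,\beta_l\}\subset\{1,\dots,n\}$, avoiding $\{1,4\}$ and the $n$ pairs $\{i-1,i+1\}$. With cyclic indices in the first sum, put
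\[
P_0(z)\coloneqq\sum_{i=1}^nz_{i-1}z_iz_{i+1}+\sum_{l=n+1}^dz_lz_{\alpha_l}z_{\beta_l}.
\]
The $(i-1,i+1)$ entry of $\nabla^2P_0(z)$ is $z_i$. Its $(\alpha_l,\beta_l)$ entry is $z_l$ plus a linear function of $z^1$. Hence $z\longmapsto[\nabla^2P_0(z)]$ is injective, and by \eqref{eq:h}
\begin{equation}\label{eq:cubic}
h\big([\nabla^2P_0(z)]\big)\ge c|z|.
\end{equation}
Since $n\ge8$, the principal submatrix of $\nabla^2P_0$ indexed by $\{1,4\}$ vanishes.

\medskip
\emph{Step 2: cutting off $q$.} Let $\psi(t)\coloneqq\tanh(t)\chi(t/L)$ and $\omega\coloneqq|\psi\psi''|+(\psi')^2$. We have $\omega(t)=1-\tanh^4(t)$ for $|t|\le L$, and $\omega(t)=O(1/L)$ for $|t|\ge L$. Fix $L$ so large that $\omega(t)<1$ for all $t\ne0$. Let $\varphi\in C_c^\infty(\R^{d-2};[0,1])$ equal $1$ at the origin and nowhere else, and set
\[
\Phi_0(z)\coloneqq\psi(z_1)\psi(z_4)\varphi(z_2,z_3,z_5,\dots,z_d).
\]
For $z\ne0$ and $M\coloneqq\nabla^2\Phi_0(z)-\nabla^2q$, the Cauchy--Schwarz inequality gives
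\[
\sqrt{|M_{11}M_{44}|}+|M_{14}+1|\le\varphi\sqrt{\omega(z_1)\omega(z_4)}<1.
\]
Thus $M_{11}M_{44}<M_{14}^2$, so the submatrix of $M$ indexed by $\{1,4\}$ has eigenvalues of both signs. Note also that $\Phi_0-q=O(|z|^4)$.

\medskip
\emph{Step 3: gluing.} For small $\eta,\rho>0$, let
\[
\Phi_1\coloneqq\Phi_0+\eta\chi P_0-\chi(\cdot/\rho)(\Phi_0-q),\qquad h_1(z)\coloneqq h\big([\nabla^2\Phi_1(z)-\nabla^2q]\big).
\]
We claim that $h_1>0$ away from $0$. If $2\rho\le|z|\le1$ or $|z|\ge2$, the submatrix indexed by $\{1,4\}$ is that of Step 2. For $1\le|z|\le2$, the claim follows from Step 2 and compactness, once $\eta$ is small. For $|z|\le2\rho$, we have $\nabla^2\Phi_1(z)-\nabla^2q=\eta\nabla^2P_0(z)+O(|z|^2)$, uniformly in $\rho$. So \eqref{eq:cubic} gives the claim once $\rho$ is small in terms of $\eta$.

\medskip
Outside a compact set $h_1=1$, so $h_1\ge\kappa_0>0$ outside $B_\rho$. On $\overline B_\rho$, we have $\Phi_1=q+\eta P_0$. For $0<\rho'\le\rho/3$, put $\Phi\coloneqq(\rho')^{-2}\Phi_1(\rho'\cdot)$ and $P\coloneqq\eta\rho'P_0$. Then $(i)$ and $(ii)$ hold. If $|\rho'\zeta|\le\rho$, the left-hand side of $(iii)$ is at least $c\eta\rho'$, by \eqref{eq:cubic}. Otherwise it is at least $\kappa_0-C\rho'$. It remains to take $\rho'$ small.
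\end{proof}

\subsection{Anisotropic rescaling}

Let $\lambda\in(0,1)$ be a small parameter. The symbols $O(\cdot)$ and $o(1)$ now refer to $\lambda\to0$, uniformly in all variables other than $b$, $n$, $\eps$ and $\Phi$. Put
\[
\sigma\coloneqq\frac1{4R},\qquad a\coloneqq\lambda^{1+\eps/2},\qquad S\zeta\coloneqq\sigma\big(\zeta^b,\lambda\zeta^1,\dots,\lambda\zeta^{b-1}\big),\qquad\Rc M\coloneqq a^{-1}S^\top MS.
\]
The Hessian of $a^{-1}\phi(y+S\,\cdot)$ is $\Rc\nabla^2\phi(y+S\,\cdot)$. The map $\Rc$ is invertible and preserves $\Sym_d^0$. Moreover
\begin{equation}\label{eq:period}
S^b=r\,\mathrm I_d,\qquad\Rc^b=K^{-1}\mathrm{Id},\qquad\text{where }r\coloneqq\sigma^b\lambda^{b-1},\quad K\coloneqq a^b/r^2.
\end{equation}
Since $1+\eps/2<4/3\le2-2/b$, we have $K\to\infty$ and $\nu\coloneqq\lambda^{2-2/b}/a\to0$. If $\zeta$ lies in the first block, then $|S^j\zeta|=\sigma^j\lambda^{j-\lfloor j/b\rfloor}|\zeta|$. Consequently
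\begin{equation}\label{eq:past}
\big|[\Rc^jM]\big|\le\nu^j|M|,\qquad j\ge0,\ M\in\Sym_d.
\end{equation}

Let $y_1,\dots,y_m$ be the points of $\{0\}\times\lambda\Z^{d-n}$ in $\overline B_{1/4}$. The sets $y_i+SB_R$ are disjoint and contained in $B_{1/2}$. Define
\[
w(z)\coloneqq a\sum_{i=1}^m\Phi\big(S^{-1}(z-y_i)\big)\in C_c^\infty(B_{1/2}).
\]
The matrix $S^{-1}$ has norm $1/(\sigma\lambda)$, but it multiplies lengths in the first block only by $1/\sigma$. Hence
\begin{equation}\label{eq:future}
[\nabla^2w]\ \text{has supremum norm and Lipschitz constant }O(a/\lambda)=o(1).
\end{equation}

The number $\mu\coloneqq(m|\det S|)^b=m^br^d$ is less than $1$. It is bounded away from $0$ as $\lambda\to0$, because $m$ is of order $\lambda^{n-d}$ and $|\det S|=\sigma^d\lambda^{d-n}$. Also $Kr^{2-s}=a^br^{-s}\to\infty$, because $b(1+\eps/2)<s(b-1)$. For small $\lambda$, we therefore have
\begin{equation}\label{eq:numbers}
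\mu>r^\eps,\qquad\mu K^\eps>1,\qquad\mu Kr^{2-s}>1.
\end{equation}

\subsection{The iteration}

By \eqref{eq:period}, the series $\bar P\coloneqq\sum_{j\ge0}a^{-j}P(S^j\cdot)$ converges to a multilinear cubic form. Set
\[
g\coloneqq q+\bar P,\qquad Jz\coloneqq\nabla^2\bar P(z),\qquad Q(z)\coloneqq\nabla^2g(z)=\nabla^2q+Jz,\qquad G\coloneqq Q+\nabla^2w.
\]
Then $Jz=\sum_{j\ge0}\Rc^j\nabla^2P(S^jz)$. Together with \eqref{eq:past}, this gives
\begin{equation}\label{eq:J}
Jz=\nabla^2P(z)+\Rc JSz,\qquad[Jz]=[\nabla^2P(z)]+O(\nu|z|).
\end{equation}
In particular, $|[Jz]|\ge c_0|z|$ for small $\lambda$, with $c_0>0$ independent of $\lambda$.

\medskip
The contributions of earlier generations will belong to the set
\[
\Hc\coloneqq\bigg\{\sum_{j=1}^k\Rc^jQ(\zeta_j):k\ge0,\ \zeta_1,\dots,\zeta_k\in\overline B_2\bigg\}\subset\Sym_d^0.
\]
For fixed $\lambda$, it is bounded, by \eqref{eq:period}. By \eqref{eq:past}, $[\Rc^jQ(\zeta)]=O(\nu^j)$ on $\overline B_2$, whence
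\begin{equation}\label{eq:H}
[\Rc^jH]=O(\nu),\qquad j\ge0,\ H\in\Hc.
\end{equation}

A difference of two such contributions could cancel a small increment of $[Jz]$. We prevent this by shifting each cell slightly. Let
\[
\Lc\coloneqq\big\{N\in\Sym_d^0:[N]\perp[J\R^d]\big\}.
\]
For $H\in\Hc$, there is a unique $e(H)\in\R^d$ such that $H^\sharp\coloneqq H+Je(H)\in\Lc$. By \eqref{eq:H}, both $e(H)$ and $[H^\sharp]$ are $O(\nu)$, and we may assume that $|e(H)|\le1/2$. Since $Q(z)+H^\sharp=Q(z+e(H))+H$,
\begin{equation}\label{eq:stable}
\Rc\big(Q(z)+H^\sharp\big)\in\Hc,\qquad|z|\le1,\ H\in\Hc.
\end{equation}
For $H\in\Hc$ and $i\in\{1,\dots,m\}$, define
\[
H_i\coloneqq\Rc\big(Q(y_i)+H^\sharp\big)\in\Hc,\qquad U_i(H)\coloneqq y_i+S\big(e(H_i)+B_1\big).
\]
The sets $U_i(H)$ are disjoint, with closures in $B_{1/2}$. By Lemma \ref{lem:bump}.$(i)$ and \eqref{eq:J},
\begin{equation}\label{eq:child}
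\Rc\big(G(y_i+S\zeta)+H^\sharp\big)=\nabla^2\Phi(\zeta)+\Rc JS\zeta+H_i=Q\big(\zeta-e(H_i)\big)+H_i^\sharp,\qquad|\zeta|\le3.
\end{equation}

We now define smooth functions $u_k$ and, for each $k\ge0$, a family of $m^k$ disjoint \emph{cells of level $k$}. Each cell has the form $y+S^kB_1$ and carries a label $H\in\Hc$ such that
\begin{equation}\label{eq:cell}
\Rc^k\nabla^2u_k(y+S^kz)=Q(z)+H^\sharp,\qquad z\in B_1.
\end{equation}
Start from $u_0\coloneqq g$ and the single cell $\Dc$, with label $0$. To obtain $u_{k+1}$, add $a^kw(S^{-k}(\cdot-y))$ to $u_k$ for each cell $y+S^kB_1$ of level $k$. If this cell has label $H$, its children are the sets $y+S^kU_i(H)$, with labels $H_i$. Identity \eqref{eq:child} gives \eqref{eq:cell} at level $k+1$.

\medskip
Let $\Cc_k$ be the union of the cells of level $k$. Since $\overline{\Cc}_{k+1}\subset\Cc_k$, the set $\Cc\coloneqq\bigcap_k\Cc_k$ is compact. The sequence $(u_k)$ converges uniformly to a function $u$. This function equals $u_k$ outside $\Cc_k$, is smooth outside $\Cc$, and equals $g$ outside $B_{1/2}$. To describe the Hessians, introduce the bounded sets
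\[
\Vc\coloneqq\big\{Q(z)+H^\sharp:H\in\Hc,\ z\in B_1\big\},\qquad\Wc\coloneqq\Big\{G(z)+H^\sharp:H\in\Hc,\ z\in B_1\setminus\bigcup_iU_i(H)\Big\}.
\]
By construction
\begin{equation}\label{eq:range}
\nabla^2u_k\in\Rc^{-k}\Vc\ \text{ on }\Cc_k,\qquad\nabla^2u_k\in\Rc^{-j}\Wc\ \text{ on }\Cc_j\setminus\Cc_{j+1},\quad0\le j<k.
\end{equation}

\subsection{Comparison of Hessians}

\begin{lemma}\label{lem:pairs}
For all sufficiently small $\lambda$, the following hold.
\begin{enumerate}
\item There is $c>0$, depending on $\lambda$, such that, for $M=G(z)+N$ and $M'=G(z')+N'$ with $z,z'\in\R^d$ and $N,N'\in\Lc$,
\[
h(M-M')\ge c\big(|M-M'|+|z-z'|\big).
\]
The same is true with $Q$ in place of $G$.
\item $h(M)\ge\kappa/2$ for every $M\in\Vc\cup\Wc$.
\item Let $M\in\Vc\cup\Wc$ and $M'\in\Rc^j\Wc$, with $j\ge1$. Then either $h(M-M')\ge\kappa/2$, or else $j=1$ and $M'=Q(z')+N'=G(z')+N'$ for some $|z'|\ge1$ and $N'\in\Lc$.
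\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ By \eqref{eq:future},
\[
[M-M']=[J(z-z')]+[N-N']+o(1)|z-z'|.
\]
The first two terms are traceless and orthogonal, so their sum has Frobenius norm at least $c_0|z-z'|$. By \eqref{eq:h}, $h(M-M')\ge c_1|z-z'|$ for some $c_1>0$, when $\lambda$ is small. Let $L$ be the Lipschitz constant of $G$. Since $N-N'$ is traceless, we also have
\[
h(M-M')\ge|N-N'|/d-L|z-z'|.
\]
So both $|z-z'|$ and $|N-N'|$ are bounded by a multiple of $h(M-M')$, and hence so is $|M-M'|$. The proof for $Q$ is the same.

\medskip
$(ii)$ By \eqref{eq:future}, \eqref{eq:J} and the bound on $[H^\sharp]$, there is $z\in B_1$ such that
\begin{equation}\label{eq:block}
[M]=[\nabla^2\Phi(z)]+o(1).
\end{equation}
Apply Lemma \ref{lem:bump}.$(iii)$ with $\zeta$ outside the support of $\Phi$.

\medskip
$(iii)$ Write $M'=\Rc^j(G(y)+H^\sharp)$, with $y\in B_1\setminus\bigcup_iU_i(H)$. If $y\in y_i+SB_R$ for some $i$, let $\zeta\coloneqq S^{-1}(y-y_i)$. Otherwise, let $\zeta$ be any point outside $B_R$. In both cases
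\[
M'=\Rc^j\big(Q(y)+H^\sharp\big)+\Rc^{j-1}\nabla^2\Phi(\zeta).
\]
By \eqref{eq:stable} and \eqref{eq:H}, the upper left block of the first term is $o(1)$. There are three cases.

If $j\ge2$, then $[M']=o(1)$ by \eqref{eq:past}, and we conclude as in $(ii)$.

If $j=1$ and $|\zeta|\ge2$, then \eqref{eq:block} and Lemma \ref{lem:bump}.$(iii)$ give $h(M-M')\ge\kappa-o(1)$.

If $j=1$ and $|\zeta|<2$, then \eqref{eq:child} gives $M'=Q(z')+H_i^\sharp$, with $z'\coloneqq\zeta-e(H_i)$. We have $|z'|\ge1$ because $y\notin U_i(H)$, and therefore $G(z')=Q(z')$.
\end{proof}

From now on, $\lambda$ is fixed so small that all the preceding statements hold. Constants $c,C>0$ may depend on $\lambda$, but never on the level.

\begin{proposition}\label{prop:hyp}
The sets $\Mc\coloneqq\bigcup_{j\in\Z}\Rc^j\Wc$ and $\Mc_0\coloneqq\Vc\cup\bigcup_{j\ge1}\Rc^j\Wc$ are hyperbolic. Moreover, $K\Mc=\Mc$, the set $\Mc_0$ is bounded, and $0$ lies in the closure of both sets.
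\end{proposition}

\begin{proof}
The last sentence follows from \eqref{eq:period}, since $K>1$. If $h(M)\ge0$ and $U$ is invertible, then $h(U^\top MU)\ge|U^{-1}|^{-2}h(M)$. Each power of $S$ is a scalar multiple of one of $\mathrm I_d,S,\dots,S^{b-1}$. Thus the inequality $h(M)\ge c|M|$ is preserved by $\Rc^j$, up to a change of $c$ which does not depend on $j\in\Z$.

It therefore suffices to treat two kinds of pairs. If $M$ and $M'$ both belong to $\Vc$, or both to $\Wc$, we use Lemma \ref{lem:pairs}.$(i)$. If $M\in\Vc\cup\Wc$ and $M'\in\Rc^j\Wc$ with $j\ge1$, we use Lemma \ref{lem:pairs}.$(iii)$. Its first alternative is enough because $|M-M'|\le C$. In its second alternative, Lemma \ref{lem:pairs}.$(i)$ applies again.
\end{proof}

\subsection{Construction of the generators}

The next lemma is a standard form of the extension principle of \cite{NV07}.

\begin{lemma}\label{lem:ext}
Every hyperbolic set $\mathcal N$ is contained in the zero set of a uniformly elliptic map $F_0$. If $K\mathcal N=\mathcal N$, one can arrange that $F_0(KM)=KF_0(M)$.
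\end{lemma}

\begin{proof}
Let $c\le1$ be a hyperbolicity constant of $\mathcal N$, let $\Lambda\coloneqq d/c$, and put
\[
\Pc(M)\coloneqq\sup_{\mathrm I_d\le U\le\Lambda\mathrm I_d}\Tr(UM),\qquad F_0(M)\coloneqq\inf_{N\in\mathcal N}\Pc(M-N).
\]
For $N,N'\in\mathcal N$, we have $\Pc(N'-N)\ge(\Lambda c-d)|N'-N|=0$. Hence $F_0=0$ on $\mathcal N$. The maps $\Pc(\cdot-N)$ have common Lipschitz and ellipticity constants, so $F_0$ is finite and uniformly elliptic. The last assertion follows from the positive homogeneity of $\Pc$.
\end{proof}

\begin{lemma}\label{lem:smooth}
There is a uniformly elliptic $F\in C^\infty(\Sym_d)$, with bounded derivatives of each positive order, which vanishes on $\Mc_+\coloneqq\bigcup_{j\ge0}\Rc^{-j}\Wc$.
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth equation for $\Wc$.} Let $\Pi$ be the orthogonal projection of $\Sym_n$ onto $[J\R^d]$. By \eqref{eq:future} and \eqref{eq:J}, the map $z\longmapsto\Pi[G(z)]$ is a diffeomorphism from $\R^d$ onto $[J\R^d]$, whose inverse has a Lipschitz constant bounded independently of $\lambda$. Define $z(M)$ by $\Pi[G(z(M))]=\Pi[M]$, and put
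\[
F_\star(M)\coloneqq\Tr[M]+\eta\Tr M-\Tr\big[\nabla^2w(z(M))\big]-\eta\Delta w(z(M)).
\]
If $M=G(z)+N$ with $N\in\Lc$, then $z(M)=z$ and $M-\nabla^2w(z)\in\Sym_d^0$, so $F_\star(M)=0$. The last two terms of $F_\star$ depend only on $[M]$. By \eqref{eq:future}, their sum is a $\frac12$-Lipschitz function of $[M]$, provided that $\lambda$ was chosen small enough and that $\eta>0$ is small in terms of $\lambda$. Thus $F_\star$ is smooth, uniformly elliptic, and zero on $\Wc$.

\medskip
\emph{Step 2: local equations for $\Mc$.} We claim that each $M_\star\in\overline\Mc\setminus\{0\}$ has a neighbourhood $O$ such that some smooth uniformly elliptic map $F_O$ vanishes on $\Mc\cap O$.

By Lemma \ref{lem:pairs}.$(ii)$ and \eqref{eq:period}, the elements of $\Rc^j\Wc$ have norm comparable to $K^{-j/b}$. So only finitely many of these sets come near $M_\star$. If $M_\star$ lies in the closure of just one of them, take $F_O\coloneqq F_\star\circ\Rc^{-j}$.

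Otherwise, Lemma \ref{lem:pairs}.$(iii)$ shows that $M_\star$ lies in the closure of exactly two, with consecutive indices. After applying a power of $\Rc$, they are $\Wc$ and $\Rc\Wc$. By the same statement, the elements of $\Rc\Wc$ near $M_\star$ have the form $G(z')+N'$, with $|z'|\ge1$ and $N'\in\Lc$. By Lemma \ref{lem:pairs}.$(i)$, the elements $G(z)+H^\sharp$ of $\Wc$ near $M_\star$ then satisfy $|z|>1/2$. All these matrices lie in $\Sym_d^0$, which is invariant under the powers of $\Rc$. So we can take $F_O\coloneqq\Tr$.

\medskip
\emph{Step 3: gluing.} The quotient of $\Sym_d\setminus\{0\}$ by $M\sim KM$ is compact. Shrink each $O$, and extend $F_O$ to $\bigcup_{j\in\Z}K^jO$ by the rule $F_O(KM)=KF_O(M)$. Take finitely many smooth cut-offs $\chi_O\ge0$, supported in these unions and invariant under $M\longmapsto KM$, which sum to $1$ near $\overline\Mc\setminus\{0\}$. The map $F_1\coloneqq\sum_O\chi_OF_O$ is Lipschitz continuous, smooth away from $0$, and zero on $\Mc$. On $\overline\Mc\setminus\{0\}$, its gradient is $\sum_O\chi_O\nabla F_O$. Let $\varrho(M)\coloneqq\operatorname{dist}(M,\Mc)/|M|\le1$. By compactness, $\nabla F_1\ge c\,\mathrm I_d$ on $\{\varrho\le\varrho_0\}$, for some $\varrho_0>0$.

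Let $F_0$ be given by Lemma \ref{lem:ext} for $\Mc$. Then $|F_1-F_0|\le C\varrho|M|$ and $|\nabla\varrho|\le C/|M|$. Given $\delta>0$, choose a smooth $\beta:[0,\infty)\longrightarrow[0,1]$, equal to $1$ near $0$ and to $0$ on $[\varrho_0,\infty)$, with $t|\beta'(t)|\le\delta$. Set
\[
F_2\coloneqq F_0+\beta(\varrho)(F_1-F_0).
\]
Its gradient differs by at most $C\delta$ from $(1-\beta)\nabla F_0+\beta\nabla F_1$. For small $\delta$, the map $F_2$ is therefore uniformly elliptic. It equals $F_1$ on $\{\varrho<\varrho_1\}$, for some $\varrho_1>0$.

The set $\Mc_+$ is bounded away from $0$. There is thus a smooth $\xi:\Sym_d\longrightarrow[0,1]$ with bounded derivatives, equal to $1$ on $\Mc_+$ and supported in $\{\varrho<\varrho_1,\ |M|>c\}$. Let $F_2^t$ be a mollification of $F_2$ at scale $t$, and put
\[
F\coloneqq\xi F_2+(1-\xi)F_2^t.
\]
Since $|F_2-F_2^t|\le Ct$, this map is uniformly elliptic for small $t$. It is smooth and vanishes on $\Mc_+$. The derivatives of $F_2^t$ of each positive order are bounded. By the scaling rule, so are those of $F_2=F_1$ on the support of $\xi$. The same is then true of $F$.
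\end{proof}

\subsection{Proof of Theorem \ref{thm:one}, parts $(i)$ and $(ii)$}\label{app:one}

Take $F$ from Lemma \ref{lem:smooth}. We first check that $u$ solves \eqref{eq:pde} with $f_0=0$. Suppose that $\phi\in C^2(\Dc)$ and that $u-\phi$ has a strict local maximum at $y$. There are points $x_N\to y$ such that $\nabla^2u_{bN}(x_N)\le\nabla^2\phi(x_N)$. On $\Cc_{bN}$, \eqref{eq:range} and Lemma \ref{lem:pairs}.$(ii)$ give $h(\nabla^2u_{bN})\ge\kappa K^N/2$. So $x_N\notin\Cc_{bN}$ for large $N$. Then $\nabla^2u_{bN}(x_N)\in\Mc_+$ by \eqref{eq:range}, whence $F(\nabla^2\phi(x_N))\ge0$ and $F(\nabla^2\phi(y))\ge0$. Local minima are treated in the same way.

\medskip
Since $\Delta w$ is compactly supported and not identically zero, there is a closed ball $E\subset B_{1/2}$ on which neither $\Delta w$ nor $\nabla\Delta w$ vanishes. It does not meet any $U_i(H)$, because $w$ is multilinear on those sets. The cells of level $bN$ are $m^{bN}$ disjoint balls $y+r^NB_1$. Let $E_N$ be the union of the corresponding balls $y+r^NE$. By \eqref{eq:period} and \eqref{eq:cell},
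\begin{equation}\label{eq:big}
|E_N|=\mu^N|E|,\qquad\Delta u(y+r^Nz)=\Delta u_{b(N+1)}(y+r^Nz)=K^N\Delta w(z),\quad z\in E.
\end{equation}

$(i)$ Let $U\coloneqq y+r^NE$. Test $\Delta u$ against a fixed non-negative bump rescaled to $U$, and integrate by parts. For every $p\in\R^d$, this gives
\[
\int_U|\nabla u-p|\ge cK^Nr^{N(d+1)}.
\]
Take $p=\nabla u(y')$, integrate over $y'\in U$, and sum over the cells. We obtain
\[
\|u\|_{W^{s,1}(\Dc)}\ge c\,m^{bN}K^Nr^{N(2d+1)}r^{-N(d+s-1)}=c\big(\mu Kr^{2-s}\big)^N,
\]
which is unbounded by \eqref{eq:numbers}. The remaining claims follow from the embedding $BV(\Dc)\subset W^{s-1,1}(\Dc)$.

\medskip
$(ii)$ By \eqref{eq:big}, $\Delta u$ is unbounded near each point of $\Cc$, and $\int_{E_N}|\nabla^2u|^\eps\ge c(\mu K^\eps)^N\to\infty$. Also $|\Cc_{bN}|=\mu^N|\Dc|\to0$.

Define $D$ by $m^br^D=1$. Then $\mu=r^{d-D}$, so $d-\eps<D<d$. Give mass $m^{-bj}=r^{jD}$ to each cell of level $bj$. This defines a probability measure on $\Cc$. By comparing volumes, a ball of radius $t\in[r^j,r^{j-1})$ meets at most $C$ cells of level $bj$, and so has mass at most $Ct^D$. The mass distribution principle shows that $\Cc$ has Hausdorff dimension at least $D$.\qed

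\medskip
For later use, we record that
\begin{equation}\label{eq:frost}
|E_N\cap(y+B_t)|\le C|E_N|\,t^{d-1},\qquad y\in\R^d,\ t>0,\ N\ge0.
\end{equation}
For $t\ge r^N$, this follows from the same count, since $D>d-1$. For $t<r^N$, it follows from $t^d\le t^{d-1}r^N\le t^{d-1}\mu^N$.

\subsection{Proof of Theorem \ref{thm:two}, part $(i)$}

Let $F_0$ be given by Lemma \ref{lem:ext} for $\Mc_0$, let $C_0\coloneqq\sup_{\Mc_0}|\Tr|<\infty$, and put
\[
F\coloneqq\max\big\{\Tr-C_0,\ \min\{F_0,\Tr+C_0\}\big\}.
\]
This map is uniformly elliptic, and $|F-\Tr|\le C_0$. It vanishes on $\Mc_0$, and hence at $0$. It suffices to prove the theorem for this $F$. Indeed, replacing $F$ by $\eta F(\cdot/\eta)$ with $\eta\in(0,1)$, and multiplying all data and solutions by $\eta$, replaces $C_0$ by $\eta C_0$.

\medskip
For $N\ge1$, let $t_N\coloneqq K^{-N}$ and $v_N\coloneqq t_Nu_{bN}$. By \eqref{eq:period} and \eqref{eq:range}, $\nabla^2v_N=\Rc^{bN}\nabla^2u_{bN}$ takes values in $\Mc_0$ on $\Dc$. Thus $v_N$ is a smooth solution with data $(0,t_Ng)$, and its Hessian is bounded uniformly in $N$. On each ball $y+r^NE$ of $E_N$, \eqref{eq:big} gives
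\begin{equation}\label{eq:third}
\Delta v_{N+1}(y+r^Nz)=K^{-1}\Delta w(z),\qquad\text{and hence }\ |\nabla\Delta v_{N+1}|\ge cr^{-N}.
\end{equation}
Since $\Delta w$ is neither zero nor constant on $E$, summing over these balls yields
\[
\|\nabla^2v_{N+1}\|_{L^1(\Dc)}\ge c\mu^N,\qquad\|v_{N+1}\|_{W^{2+\eps,1}(\Dc)}\ge c\big(\mu r^{-\eps}\big)^N.
\]
We conclude by \eqref{eq:numbers}.\qed

\section{Proof of stochastic results}

A function which is not integrable in space can still be integrable along almost every Brownian path. We rule this out by a second moment argument. Fix $x\in\Dc$ and $T>0$.

\begin{lemma}[Occupation times]\label{lem:occ}
Let $V_N\subset\overline B_{1/2}$ be Borel sets of positive measure such that $|V_N\cap(y+B_t)|\le C|V_N|t^{d-1}$ for all $N$, $y$ and $t$. Then there is $c>0$ such that the events
\[
\Omega_N\coloneqq\bigg\{\int_0^{\tau\wedge T}\mathbf 1_{V_N}(X_t)\,\dd t\ge c|V_N|\bigg\}
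\]
satisfy $\P[\Omega_N]\ge c$. In particular, $\P[\limsup_N\Omega_N]\ge c$.
\end{lemma}

\begin{proof}
Let $\xi_N\coloneqq|V_N|^{-1}\int_0^{\tau\wedge T}\mathbf 1_{V_N}(X_t)\,\dd t$. The transition density of $X$ killed at $\tau$ is continuous and positive on $[T/2,T]\times\overline B_{1/2}$, so $\E[\xi_N]\ge c$. The Green function of $X$ is bounded by $C|y-y'|^{2-d}$. Summing over dyadic annuli, the hypothesis gives
\[
\sup_{y\in\Dc}\frac1{|V_N|}\int_{V_N}|y-y'|^{2-d}\,\dd y'\le C.
\]
By the Markov property, $\E[\xi_N^2]\le C$. The Paley--Zygmund inequality concludes the proof.
\end{proof}

\begin{lemma}[A necessary condition]\label{lem:semi}
Let $\phi\in C(\overline\Dc)$ be of class $C^2$ on an open set $O\subset\Dc$. If $(\phi(X_{t\wedge\tau}))_{t\in[0,T]}$ is a semimartingale, then
\[
\int_0^{\tau\wedge T}\mathbf 1_O(X_t)|\Delta\phi(X_t)|\,\dd t<\infty,\qquad\P\text{--a.s.}
\]
\end{lemma}

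\begin{proof}
Let $V$ be the finite variation part of this continuous semimartingale. Take a rational time $t_0$ and a rational ball $U$ with $\overline U\subset O$. On $\{t_0<\tau\wedge T,\ X_{t_0}\in U\}$, It\^o's formula and the uniqueness of the canonical decomposition give $\dd V_t=\Delta\phi(X_t)\,\dd t$ from $t_0$ until $T$ or the exit from $U$, whichever comes first. These countably many intervals cover $\{t\in(0,\tau\wedge T):X_t\in O\}$. The integral is therefore at most the total variation of $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}.$(iii)$]
By \eqref{eq:frost}, Lemma \ref{lem:occ} applies to $V_N=E_N$. On $\Omega_N$, \eqref{eq:big} shows that the integral in the statement is at least $c(\mu K)^N$. Since $\mu K>1$, it is infinite on $\limsup_N\Omega_N$. Now apply Lemma \ref{lem:semi} with $O=\Dc\setminus\Cc$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}.$(ii)$ and $(iii)$]
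On the same event $\Omega_N$, \eqref{eq:third} gives $\int_0^{\tau\wedge T}|A^{N+1}_t|\,\dd t\ge c(\mu/r)^N$. Since $\mu>r$, this proves $(ii)$.

\medskip
For $(iii)$, let $\widetilde v_N\coloneqq\chi v_{N+1}\in C_c^\infty(B_2)$. This function equals $v_{N+1}$ on $B_1$, and $t_{N+1}\chi g$ outside $B_{1/2}$. Its Hessian is therefore bounded uniformly in $N$. Moreover, $F(\nabla^2\widetilde v_N)$ vanishes on $B_1$ and outside $B_2$, and has Lipschitz constant at most $CK^{-N}$.

For $j\ge3$, let $\ell_j\coloneqq4^{-j}$ and
\[
\mathcal Y_j\coloneqq\big\{(4\ell_j,5\ell_jk):k\in\Z^{d-1},\ |5\ell_jk|\le1/4\big\}.
\]
The balls $y+\ell_jB_2$, for $j\ge3$ and $y\in\mathcal Y_j$, are disjoint and contained in $B_{1/2}$. Given integers $N_j\to\infty$, set
\[
v\coloneqq\sum_{j\ge3}\sum_{y\in\mathcal Y_j}\ell_j^2\,\widetilde v_{N_j}\Big(\frac{\cdot-y}{\ell_j}\Big),\qquad f_0\coloneqq-\sum_{j\ge3}\sum_{y\in\mathcal Y_j}F\big(\nabla^2\widetilde v_{N_j}\big)\Big(\frac{\cdot-y}{\ell_j}\Big).
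\]
If $\sup_jK^{-N_j}/\ell_j$ is small enough, then $\|f_0\|_{W^{1,\infty}(\Dc)}\le\eps$. Both series converge uniformly, and the partial sums are classical solutions with uniformly bounded Hessians. Hence $v\in C^{1,1}(\overline\Dc)$ solves \eqref{eq:pde} with data $(f_0,0)$. It is smooth on $O\coloneqq\{z\in\Dc:z_1\ne0\}$.

Let $V_j\coloneqq\bigcup_{y\in\mathcal Y_j}(y+\ell_jE_{N_j})$. The cardinality of $\mathcal Y_j$ is comparable to $\ell_j^{1-d}$, and a ball of radius $t\ge\ell_j$ meets at most $C(t/\ell_j)^{d-1}$ of the sets in this union. For $t<\ell_j$, we use \eqref{eq:frost} after rescaling. Thus $(V_j)$ satisfies the hypothesis of Lemma \ref{lem:occ}.

Finally, $|V_j|\ge c\ell_j\mu^{N_j}$, and \eqref{eq:third} gives $|\Delta\nabla v|\ge c\ell_j^{-1}r^{-N_j}$ on $V_j$. The product of these bounds tends to infinity. So $\int_0^{\tau\wedge T}\mathbf 1_O(X_t)|\Delta\nabla v(X_t)|\,\dd t=\infty$ with positive probability. By Lemma \ref{lem:semi}, at least one component of $\nabla v(X_{\cdot\wedge\tau})$ is not a semimartingale on $[0,T]$.
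\end{proof}

\end{document}
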